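# Sharp Error Limits for Two-Pass Randomized LU Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized LU decomposition of Shabat, Shmueli, Aizenbud and Averbuch builds a rank $k$ approximation of a real $m\times n$ matrix $A$ from $l$ products with $A$, followed by only $k$ products with $A^T$. We determine how accurate such an algorithm can be, in exact arithmetic and for $k\le l<n\le m$. Let $\kappa$ be the secant of the largest principal angle between a fixed $k$-dimensional subspace and a uniformly random $l$-dimensional subspace of $\mathbb R^n$. A deterministic inequality for truncated sketches gives an LU algorithm with the same order of cost and spectral error at most $\kappa\,\sigma_{k+1}(A)$. Conversely, every algorithm that makes $l$ adaptive products with $A$ and then $r\le m-l-2$ adaptive products with $A^T$ has worst-case expected error factor at least $(1-\frac{r+1}{m-l})\mathbb E\kappa$, whatever the rank of its output. For choosing a $k$-dimensional range from $l$ products with $A$, the minimax expected factor is exactly $\mathbb E\kappa$. In the Frobenius norm a short second pass does lose accuracy. For $k\le r\le l$, $l\ge k+2$ and $n\ge Cl$, the optimal relative excess in squared error of a rank $k$ output has order $k/(l-k)+k/\sqrt{lr}$.

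## 1. Introduction

Randomized low rank factorizations usually read their input twice. The first pass forms a sketch $Y=AG$, where $G$ has $l$ columns. The second pass applies $A^T$ to a basis extracted from $Y$. The randomized SVD of [3] keeps all $l$ directions for the second pass. The randomized LU of Shabat, Shmueli, Aizenbud and Averbuch [1] keeps only $k$, so it must choose the final range from the sketch alone.

The output consists of permutations $P,Q$ and triangular factors $L,U$ with inner dimension $k$ such that
$$\|LU-PAQ\|\le C(m,n,k,l)\,\sigma_{k+1}(A).\tag{1.1}$$
For fixed $l/k>1$ and large $k$, Theorem 4.10 of [1] gives a factor of order $\sqrt{n/l}\;k(n-k)$. Section 4.3 of [1] obtains order $\sqrt{n/l}$ when the sketch is truncated by its SVD. We ask for the smallest factor that any algorithm can achieve with these products, and for what is lost by shortening the second pass.

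The paper makes three contributions.

1. **Upper bound.** If the test matrix has orthonormal columns, the $k$ leading left singular vectors of the sketch satisfy the sharp worst-case bound known for its entire range. No constant is lost (Theorem 4.1).
2. **Lower bound.** When all products with $A$ precede those with $A^T$, this bound is optimal, including its leading constant, as long as $r+1=o(m-l)$. The competing algorithm may be adaptive and may return a matrix of any rank (Theorem 4.2). For range finding, the expected factor is exactly minimax in every dimension. It is not minimax if $l>k$ and the Gaussian test matrix is left unorthonormalized (Theorem 4.3).
3. **Frobenius norm.** Here the lengths of both passes matter. We find the trade-off between them up to absolute constants, for $k\le r\le l$, $l\ge k+2$ and $n\ge Cl$ (Theorem 5.1).

Section 2 discusses earlier work and Section 3 collects the tools. Section 4 presents the algorithm and the spectral norm results. Section 5 treats the Frobenius norm.

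## 2. Related Work

Truncating the SVD of the sketch before the second pass goes back at least to Martinsson, Rokhlin and Tygert [2]. Their analysis and its refinement in [1] use triangle inequalities, which lose a constant factor.

For the untruncated range finder, Halko, Martinsson and Tropp [3] proved the standard bounds. Witten and Candès [4] found the exact worst-case law of the spectral error, which is the law of our $\kappa$. Epperly and Webber [5] obtained the sharp mean squared Frobenius error. Both papers show that Gaussian test matrices are optimal for that algorithm. Their output has rank $l$, and their optimality is over test matrices, with the rest of the algorithm fixed. We borrow from [4] the hard instance with two distinct singular values.

Boutsidis, Drineas and Magdon-Ismail [6] showed that the range of the sketch contains a rank $k$ approximation with error at most $\kappa\sigma_{k+1}$. Their subspace is defined through the unknown singular vectors of $A$. Truncation after a second pass with $l$ vectors is studied in [3, 6, 7]. Theorem 4.1 finds a subspace with error at most $\kappa\sigma_{k+1}$ from the sketch alone.

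In the Frobenius norm, the two endpoints of our upper bound are known. The relative excess is $O(k/(l-k))$ for $r=l$ [6, 7]. It is $O(\sqrt{k/l})$ for $r=k$ and large $l/k$, by projection-cost preservation [8, 9].

Lower bounds on the total number of adaptive products appear in [10, 11, 12, 13]. Halikias, Hochstenbach and Townsend [14] show that near-optimal approximation needs $n$ products if $A^T$ is unavailable. These works concern the number of products needed, whereas we seek the law of the error for two given budgets. The removal of adaptivity by rotation invariance, and the use of a $\chi^2$ change of measure, are standard in this literature [10, 11].

## 3. Preliminaries

All matrices are real, and throughout
$$1\le k\le l<n\le m,\qquad p=l-k .$$
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the pseudo-inverse. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order, and ties are broken arbitrarily. The matrix $V_1$ holds $k$ leading right singular vectors of $A$. We put $A_k=AV_1V_1^T$ and $\tau=\|A-A_k\|_F^2$. The letters $c,C$ denote positive absolute constants.

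### 3.1 Gaussian and Haar matrices

A *Gaussian* matrix has independent standard normal entries. A *Haar* matrix is uniformly distributed among the matrices of its size with orthonormal columns. If $G$ is tall and Gaussian, then $G(G^TG)^{-1/2}$ is Haar and independent of $G^TG$.

**Lemma 3.1.**

1. ([15, Theorem II.13]) For $a\le b$, all $a$ singular values of an $a\times b$ Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
2. ([3, Section 10.1 and Appendix A]) If $R$ is Gaussian with $d$ rows and $B$ is fixed, then $\mathbb E\|RB\|\le\sqrt d\,\|B\|+\|B\|_F$. If $H$ is $k\times l$ Gaussian, then $\mathbb E\|H^\dagger\|\le e\sqrt l/p$ for $p\ge1$, and $\mathbb E\|H^\dagger\|_F^2=k/(p-1)$ for $p\ge2$. For $k=1$ these follow from the moments of $\chi_l$.
3. ([16, Theorem 4]) If $G$ is $n\times l$ Gaussian and $B$ is fixed, then
$$\mathbb E\big\|B(l^{-1}GG^T-I)B^T\big\|\le C\max\{\|B\|\|B\|_F/\sqrt l,\ \|B\|_F^2/l\}.$$
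4. ([15], [17, Theorem 5.17]) Let $f$ be 1-Lipschitz in the Frobenius norm. Then $\mathbb P(f>\mathbb Ef+t)$ is at most $e^{-t^2/2}$ for a Gaussian argument. It is at most $e^{-cNt^2}$ for an $N\times k$ Haar argument with $N>\max(k,2)$.

### 3.2 The secant variable

**Definition 3.2.** Let $\Omega_1$ consist of the first $k$ rows of an $n\times l$ Haar matrix. We set
$$\kappa=\kappa_{n,l,k}=\|\Omega_1^\dagger\|.$$

**Lemma 3.3.** Let $H$ and $R$ be independent Gaussian matrices of sizes $k\times l$ and $(n-l)\times k$, and let $T=R(HH^T)^{-1/2}$. The eigenvalues of $(\Omega_1\Omega_1^T)^{-1}$ have the same joint law as those of $I+T^TT$. In particular,
$$\kappa^2\overset{d}{=}1+\|T\|^2.\tag{3.1}$$
We have $\mathbb E\kappa<\infty$ for $p\ge1$. For $p\ge2$,
$$\mathbb E\kappa\le\frac{6\sqrt{(n-k)l}}{p},\qquad \mathbb E\|\Omega_1^\dagger\|_F^2=k+\frac{(n-l)k}{p-1}.\tag{3.2}$$

*Proof.* The matrix $\Omega_1$ is a corner of a Haar orthogonal matrix. It therefore has the law of $M^{-1/2}H$, where $M=HH^T+R^TR$. The matrix $M^{1/2}(HH^T)^{-1}M^{1/2}$ has the same eigenvalues as
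$$(HH^T)^{-1/2}M(HH^T)^{-1/2}=I+T^TT.$$
Lemma 3.1(2) gives the Frobenius identity and
$$\mathbb E\kappa\le1+\sqrt{n-l}\,\mathbb E\|H^\dagger\|+\mathbb E\|H^\dagger\|_F,$$
which is finite for $p\ge1$. For $p\ge2$, since $p\le\min(l,n-k)$, the three terms are at most $1$, $e$ and $\sqrt2$ times $\sqrt{(n-k)l}/p$. ∎

By (3.1), $\kappa$ has the law of the worst-case variable in [4, Theorem 1.2]. We also use the fact that the $i$th diagonal entry of $(HH^T)^{-1}$ is $d_i^{-2}$, where $d_i\sim\chi_{p+1}$ is the distance from row $i$ of $H$ to the span of the other rows.

### 3.3 Algorithms and adaptivity

**Definition 3.4.** An *$(l,r)$-algorithm* obtains $Ax_1,\dots,Ax_l$, then obtains $A^Ty_1,\dots,A^Ty_r$, and then returns an output. Each query and the output may be any measurable function of a random seed and the earlier answers. The algorithm has no other access to $A$.

The randomized LU of [1, Algorithm 4.1] is an $(l,k)$-algorithm, and the randomized SVD is an $(l,l)$-algorithm. By linearity, we may assume that the queries of each stage are orthonormal. A redundant query is replaced by a new direction.

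**Lemma 3.5.** Let $B$ be a random matrix whose law is invariant under right multiplication by orthogonal matrices, and let $\xi$ be independent of $B$. Let $x_1,\dots,x_j$ be orthonormal, with $x_i$ a function of $\xi$ and $Bx_1,\dots,Bx_{i-1}$. Then there is an orthogonal matrix $O$ with first columns $x_1,\dots,x_j$, determined by $\xi$ and the queries, such that $(\xi,BO)$ has the law of $(\xi,B)$.

*Proof.* Start with $O_0=I$, and suppose $O_i$ has been constructed for the first $i$ queries. Their answers are the first $i$ columns of $BO_i$. Let $O'$ be the Householder reflection, or the identity, that maps $e_{i+1}$ to $O_i^Tx_{i+1}$. It fixes $e_1,\dots,e_i$ and is determined by $\xi$ and those $i$ columns. Conditionally on these data, the remaining columns of $BO_i$ have a right-invariant law. Hence $O_{i+1}=O_iO'$ has the required property. ∎

## 4. Randomized LU with a Truncated Sketch

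The algorithm below combines the SVD truncation of [1, Algorithm 4.2] with the two LU steps of [1, Algorithm 4.1], and it orthonormalizes the test matrix. In this section it is run with $r=k$.

> **Algorithm 1: Randomized LU with a truncated sketch**
>
> **Input:** a matrix $A$ and integers $k\le r\le l$.
>
> **Output:** permutations $P,Q$, a lower triangular $m\times k$ matrix $L$ and an upper triangular $k\times n$ matrix $U$.
>
> 1. Draw an $n\times l$ Gaussian matrix $G$ and set $\Omega\leftarrow G(G^TG)^{-1/2}$.
> 2. $Y\leftarrow A\Omega$.
> 3. Let $W$ hold $r$ leading left singular vectors of $Y$.
> 4. $B\leftarrow W^TA$.
> 5. If $r>k$, let $W'$ hold $k$ leading left singular vectors of $B$, and set $W\leftarrow WW'$, $B\leftarrow W'^TB$.
> 6. Factor $PW=L_wU_w$ with row pivoting.
> 7. Factor $(U_wB)Q=L_bU$ with column pivoting, and set $L\leftarrow L_wL_b$.

Since $LU=PWW^TAQ$, the error equals that of $WW^TA$ in both norms. The upper bound on it is deterministic.

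**Theorem 4.1.** *Let $G$ be any $n\times l$ matrix such that $V_1^TG$ has rank $k$. Let $W$ hold $k$ leading left singular vectors of $AG$. Let $\bar A$ be obtained from $A$ by lowering its $k$ largest singular values to $\sigma_{k+1}(A)$. Then*
$$\|A-WW^TA\|\le\frac{\|\bar AG\|}{\sigma_k(V_1^TG)}\le\frac{\|G\|}{\sigma_k(V_1^TG)}\,\sigma_{k+1}(A).\tag{4.1}$$
*In particular, Algorithm 1 with $r=k$ satisfies*
$$\|LU-PAQ\|\le\kappa\,\sigma_{k+1}(A),\tag{4.2}$$
*where $\kappa=1/\sigma_k(V_1^T\Omega)$ has the law of $\kappa_{n,l,k}$ for every $A$.*

The next two theorems limit any further improvement. Suprema are over $m\times n$ matrices with $\sigma_{k+1}(A)>0$.

**Theorem 4.2.** *Let $0\le r\le m-l-2$, and let $\beta\sim\mathrm{Beta}(\frac{m-l-r-1}2,\frac{r+1}2)$ be independent of $\kappa$. Consider any $(l,r)$-algorithm that returns a matrix $\hat A$ of arbitrary rank. For every $t>0$,*
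$$\sup_A\ \mathbb P\big(\|A-\hat A\|>t\,\sigma_{k+1}(A)\big)\ge\mathbb P\big(\kappa\sqrt\beta>t\big).\tag{4.3}$$
*Moreover,*
$$\sup_A\frac{\mathbb E\|A-\hat A\|}{\sigma_{k+1}(A)}\ge\Big(1-\frac{r+1}{m-l}\Big)\mathbb E\kappa.\tag{4.4}$$

For fixed $n,l,k,r$, the right side of (4.3) tends to $\mathbb P(\kappa>t)$ as $m\to\infty$. In that limit, Algorithm 1 has the optimal failure probability at every threshold simultaneously. For range finding no limit is needed.

**Theorem 4.3.** *Among all $(l,0)$-algorithms that return an $m\times k$ matrix $W$ with orthonormal columns,*
$$\min_{\rm algorithms}\ \sup_A\frac{\mathbb E\|A-WW^TA\|}{\sigma_{k+1}(A)}=\mathbb E\kappa_{n,l,k}.\tag{4.5}$$
*Steps 1–3 of Algorithm 1, with $r=k$, attain the minimum. If $l>k$ and $G$ is used in place of $\Omega$, the supremum is at least $\mathbb E\kappa_{n+l-k,\,l,\,k}$, which is strictly larger.*

### 4.1 Computational complexity

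Let $\mathcal C_A$ and $\mathcal C_{A^T}$ be the costs of one product. Steps 2 and 4 cost $l\,\mathcal C_A$ and $r\,\mathcal C_{A^T}$. Step 1 costs $O(nl^2)$, Step 3 costs $O(ml^2)$, and Steps 5–7 cost $O((m+n)r^2)$. The total is
$$l\,\mathcal C_A+r\,\mathcal C_{A^T}+O(ml^2).$$
For $r=k$ this has the same order as the count in [1], although the constant in the last term is larger.

### 4.2 The upper bound (proof of Theorem 4.1)

The main step compares a worst discarded direction with its image under $YY^T$, which is again a discarded direction.

**Lemma 4.4.** *Let $D=\mathrm{diag}(a_1,\dots,a_k,1,\dots,1)$ be $m\times m$, with all $a_i\ge1$. Let $Z$ be $m\times l$ with $\|Z\|\le1$, and suppose its first $k$ rows have smallest singular value $s>0$. Let $\mathcal U$ be the orthogonal complement of $k$ leading eigenvectors of $S=DZZ^TD$. Then $\|Du\|\le\|u\|/s$ for every $u\in\mathcal U$.*

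*Proof.* Since $S\preceq D^2$, we have $\lambda_{k+1}(S)\le1$. Thus $\mathcal U$ is invariant under $S$, and $0\preceq S\preceq I$ on $\mathcal U$.

Choose a unit vector $u\in\mathcal U$ that maximizes $\rho=\|Du\|^2$. As $s\le1$, we may assume $\rho>1$. Put $v=Su$. Then
$$v\in\mathcal U,\qquad\|v\|^2\le\langle u,v\rangle\le1.$$
Let $M=I-ZZ^T\succeq0$, let $\Pi$ project onto the first $k$ coordinates, and put
$$w=MDu=Du-D^{-1}v.$$
We estimate $\|\Pi w\|$ from both sides.

Since $\|\Pi M^{1/2}\|^2=\|\Pi M\Pi\|=1-s^2$,
$$\|\Pi w\|^2\le(1-s^2)\langle Du,MDu\rangle=(1-s^2)(\rho-\langle u,v\rangle)\le(1-s^2)(\rho-\|v\|^2).\tag{4.6}$$

The matrix $D$ is the identity on the last $m-k$ coordinates, so $(I-\Pi)w=(I-\Pi)(u-v)$. Hence
$$\|\Pi w\|^2\ge\|w\|^2-\|u-v\|^2=\rho-1+\|D^{-1}v\|^2-\|v\|^2.$$
Because $v\in\mathcal U$, the maximality of $\rho$ gives
$$\|v\|^2\le\|Dv\|\,\|D^{-1}v\|\le\sqrt\rho\,\|v\|\,\|D^{-1}v\|.$$
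So $\|D^{-1}v\|^2\ge\|v\|^2/\rho$, and
$$\|\Pi w\|^2\ge(1-1/\rho)(\rho-\|v\|^2).\tag{4.7}$$

The factor $\rho-\|v\|^2$ is positive. Cancelling it between (4.6) and (4.7) gives $\rho\le s^{-2}$. ∎

*Proof of Theorem 4.1.* Let $\sigma=\sigma_{k+1}(A)$. If $\sigma=0$, then $AG=AV_1(V_1^TG)$ has the same range as $A$, and the error is zero.

Otherwise, use the left singular vectors of $A$ as coordinates in $\mathbb R^m$. Then $A=D\bar A$, where $D$ is as in Lemma 4.4 with $a_i=\sigma_i(A)/\sigma$. Put $Z=\bar AG/\|\bar AG\|$. Its first $k$ rows are $\sigma V_1^TG/\|\bar AG\|$, and $AG$ is a positive multiple of $DZ$. The lemma gives
$$\|(I-WW^T)A\|\le\sigma\,\|(I-WW^T)D\|\le\frac{\|\bar AG\|}{\sigma_k(V_1^TG)}.$$
The second inequality in (4.1) follows from $\|\bar A\|=\sigma$. For (4.2), note that $\|\Omega\|=1$ and that $V_1^T\Omega$ has the law of $\Omega_1$. ∎

### 4.3 The lower bounds (proofs of Theorems 4.2 and 4.3)

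For $\theta>1$ we use the random input
$$A=F\Delta V,\qquad\Delta=\mathrm{diag}(\theta I_k,I_{n-k}),\tag{4.8}$$
where $F$ is $m\times n$ Haar and $V$ is an independent $n\times n$ Haar matrix. Always $\sigma_{k+1}(A)=1$ and $\tau=n-k$. The following lemma describes the part of $A$ that the algorithm cannot see.

**Lemma 4.5.** *Run an $(l,r)$-algorithm on (4.8). There are a $\sigma$-field $\mathcal F$ containing the seed and the first $l$ answers, and $\mathcal F$-measurable matrices $A_0$, $K$ and $\Omega$, with the following properties.*

1. *The matrix $E=A-A_0$ satisfies $A_0^TE=0$ and $E^TE=K^TK$. Given $\mathcal F$, the matrices $E$ and $-E$ have the same law.*
2. *The matrix $\Omega$ is $n\times l$ Haar. With $\kappa=\|\Omega_1^\dagger\|$,*
$$\|K\|=\kappa_\theta:=\big(\theta^{-2}+(1-\theta^{-2})\kappa^{-2}\big)^{-1/2}.$$
*Also, $\|K\|_F^2$ is a function of $\theta$ and $\Omega_1$ that increases to $n-l-k+\|\Omega_1^\dagger\|_F^2$ as $\theta\to\infty$.*
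3. *Let $\mathcal Z\subset\mathbb R^m$ be a subspace of dimension at most $d<m-l-r$, determined by $\mathcal F$ and the last $r$ answers. There is an orthogonal projector $\Pi$ that annihilates $\mathcal Z$ and satisfies*
$$\|\Pi Az\|=\|F_0Kz\|\quad\text{for all }z.$$
*Here $F_0$ consists of the last $m-l-r-d$ rows of an $(m-l)\times(n-l)$ Haar matrix independent of $\mathcal F$.*

*Proof.* Apply Lemma 3.5 with $B=V$ and $\xi=(\text{seed},F)$. The matrix $VO=[\Omega\ \ \Omega_\perp]$ is Haar and independent of $\xi$, and the first $l$ answers form $Y=F\Delta\Omega$. Let $\mathcal F$ be generated by the seed, $VO$ and $Y$. The queries are $\mathcal F$-measurable. So is $O$, which is built from them, and hence so is $V$.

The columns of
$$J=\Delta^{-1}\Omega_\perp\big(\Omega_\perp^T\Delta^{-2}\Omega_\perp\big)^{-1/2}$$
form an orthonormal basis of $\mathrm{range}(\Delta\Omega)^\perp$. Given $\mathcal F$, the action of $F$ on $\mathrm{range}(\Delta\Omega)$ is known, and $F'=FJ$ is a uniformly random orthonormal frame in $\mathrm{range}(Y)^\perp$. Set
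$$A_0=F(I-JJ^T)\Delta V,\qquad K=J^T\Delta V.$$
Then $E=F'K$, and part 1 follows.

Let $X$ consist of the first $k$ rows of $\Omega_\perp$. We have
$$KK^T=\big(\Omega_\perp^T\Delta^{-2}\Omega_\perp\big)^{-1}=\big(I-(1-\theta^{-2})X^TX\big)^{-1}.$$
The nonzero eigenvalues of $X^TX$ are those of $XX^T=I-\Omega_1\Omega_1^T$. Taking the norm and the trace gives part 2.

For part 3, note that $A^Ty=A_0^Ty+K^TF'^Ty$. Given $\mathcal F$, the second stage can therefore be simulated by $r$ orthonormal queries to $F'^T$ inside $\mathrm{range}(Y)^\perp$. Append $d$ further orthonormal queries, so that the span $\mathcal T$ of all $r+d$ queries satisfies $\mathcal Z\subset\mathrm{range}(Y)\oplus\mathcal T$. Let $\Pi$ project onto the orthogonal complement of this sum. Then $\Pi A=\Pi F'K$.

Now apply Lemma 3.5 to $F'^T$, conditionally on $\mathcal F$. It gives an orthonormal basis of $\mathrm{range}(Y)^\perp$ that starts with the $r+d$ queries, and in which $F'$ is Haar and independent of $\mathcal F$. In this basis, $\Pi$ deletes the first $r+d$ rows. ∎

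*Proof of Theorem 4.2.* Let $z$ be a leading unit right singular vector of $K$. Apply Lemma 4.5(3) with $\mathcal Z=\mathrm{span}(\hat Az)$ and $d=1$. Then
$$\|A-\hat A\|\ge\|\Pi(A-\hat A)z\|=\|F_0Kz\|=\kappa_\theta\sqrt\beta.$$
Here $\beta$ is the squared length of $m-l-r-1$ coordinates of a uniform unit vector in $\mathbb R^{m-l}$, and it is independent of $\mathcal F$.

A supremum over inputs is at least the average over (4.8). Since $\kappa_\theta\uparrow\kappa$, letting $\theta\to\infty$ proves (4.3). Monotone convergence and $\mathbb E\sqrt\beta\ge\mathbb E\beta=1-\frac{r+1}{m-l}$ prove (4.4). ∎

*Proof of Theorem 4.3.* Theorem 4.1 gives the upper bound in (4.5).

For the lower bound, use (4.8) and put $\Pi=I-WW^T$, which is $\mathcal F$-measurable. The symmetry of $E$ and the triangle inequality give
$$\mathbb E\big[\|\Pi A\|\,\big|\,\mathcal F\big]\ge\max\big\{\|\Pi A_0\|,\ \mathbb E[\|\Pi E\|\,|\,\mathcal F]\big\}.$$
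We claim that on the event $\theta>2\kappa$ the right side is at least
$$\kappa_\theta\Big(1-\frac{\kappa}{\theta-\kappa}\Big).\tag{4.9}$$
This is clear if $\|\Pi A_0\|\ge\kappa$. Otherwise, let $W_0$ hold $k$ leading left singular vectors of $A_0$. We have $\sigma_k(A_0)\ge\theta-\|E\|\ge\theta-\kappa$. Since $W$ and $W_0$ have the same number of columns,
$$\|(I-W_0W_0^T)W\|=\|\Pi W_0\|\le\frac{\|\Pi A_0\|}{\sigma_k(A_0)}\le\frac\kappa{\theta-\kappa}.$$
As $W_0^TE=0$, it follows that $\|W^TE\|\le\kappa_\theta\kappa/(\theta-\kappa)$. The inequality $\|\Pi E\|\ge\|E\|-\|W^TE\|$ proves the claim. The quantity (4.9) increases to $\kappa$ as $\theta\to\infty$, so monotone convergence proves (4.5).

Finally, suppose $G$ is used in place of $\Omega$. Take $A=\Delta$, padded with zero rows, and split $G$ into its first $k$ rows $H$ and its remaining rows $G_2$. Since $Y^TY/\theta^2\to H^TH$, the leading right singular subspace of $Y$ converges to $\mathrm{range}(H^T)$. Let $Z_\theta$ be a basis of that singular subspace. For large $\theta$,
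$$\mathrm{range}(W)=\mathrm{range}\begin{pmatrix}I\\ \theta^{-1}T_\theta\end{pmatrix},\qquad T_\theta=G_2Z_\theta(HZ_\theta)^{-1}\longrightarrow G_2H^\dagger .$$
For a unit vector $b$, the vector $u=(-\theta^{-1}T_\theta^Tb,\ b)$ is orthogonal to this range. It satisfies $\|u\|\to1$ and $\|\Delta u\|^2=1+\|T_\theta^Tb\|^2$. Hence
$$\liminf_{\theta\to\infty}\|A-WW^TA\|^2\ge1+\|G_2H^\dagger\|^2.$$

Now $G_2H^\dagger=R(HH^T)^{-1/2}$, where $R=G_2H^T(HH^T)^{-1/2}$ is $(n-k)\times k$ Gaussian and independent of $H$. By (3.1) and Fatou's lemma, the supremum is at least $\mathbb E\kappa_{n+l-k,l,k}$. This $R$ has $l-k$ more rows than the one that represents $\kappa_{n,l,k}$. The additional rows strictly increase $\|T\|$ almost surely, and $\mathbb E\kappa_{n,l,k}$ is finite, so the inequality is strict. ∎

### 4.4 Analysis of the bounds

Let $x=\|G\|/\sigma_k(V_1^TG)$, so that $x\ge\kappa$. The bounds in [1] are stated with a high-probability estimate in place of $x$. Table 4.1 compares the resulting factors.

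**Table 4.1.** Factors multiplying $\sigma_{k+1}(A)$ after $l$ products with $A$.

| Method | Products with $A^T$ | Output rank | Factor |
|---|---|---|---|
| Randomized LU [1] | $k$ | $k$ | $2\sqrt{x^2+1}+2x\,(k(n-k)+1)$ |
| Truncated Gaussian sketch [1, 2] | $k$ | $k$ | $2\sqrt{x^2+1}+2x$ |
| The same, by Theorem 4.1 | $k$ | $k$ | $x$ |
| Untruncated range finder [3, 4] | $l$ | $l$ | $\kappa$ |
| Algorithm 1 | $k$ | $k$ | $\kappa$ |
| Any $(l,r)$-algorithm | $r$ | any | at least $\kappa\sqrt\beta$, in the sense of (4.3) |

For $k=1$, the variable $\kappa^{-2}$ has law $\mathrm{Beta}(\frac l2,\frac{n-l}2)$, so the minimax value (4.5) for $l\ge2$ is
$$\frac{\Gamma(\frac{l-1}2)\,\Gamma(\frac n2)}{\Gamma(\frac l2)\,\Gamma(\frac{n-1}2)}.$$
For $n=3$ and $l=2$ this equals $\pi/2$, while the Gaussian version has worst-case factor at least $2$. Without truncation, the two test matrices give identical results.

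**Remark 4.6 (failure probabilities).** By (3.1), $\kappa$ stochastically dominates a ratio $\chi_{n-l}/\chi_{p+1}$ of independent variables. To see this, apply $T$ to a leading eigenvector of $(HH^T)^{-1}$ and use $\|H^\dagger\|\ge1/d_1$. Under the assumptions of Theorem 4.2, no algorithm has a worst-case tail that decays faster than $t^{-(p+1)}$.

Section 4.3 of [1] reports a factor $2.9\cdot10^5$ with failure probability $1.1\cdot10^{-49}$ for $m=2\cdot10^8$, $n=10^8$, $k=990$ and $l=1000$. No $(l,k)$-algorithm achieves this for all inputs. Indeed, $\chi^2_{n-l}\beta\ge0.9\cdot10^8$ with probability at least $1/2$, so (4.3) is at least
$$\tfrac12\,\mathbb P(\chi_{11}^2<10^{-3})\ge\frac{e^{-0.0005}\,(0.0005)^{11/2}}{2\,\Gamma(13/2)}>10^{-21}.$$
The theorem behind that example is not contradicted, because these parameters violate its hypothesis $l>(1+1/\ln k)k$.

Theorem 4.1 also applies to two related methods.

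**Corollary 4.7.** *Let $\Omega$ have orthonormal columns, and suppose $\kappa=1/\sigma_k(V_1^T\Omega)$ is finite.*

1. *If $W$ holds $k$ leading left singular vectors of $(AA^T)^qA\Omega$, then*
$$\|A-WW^TA\|\le\kappa^{1/(2q+1)}\sigma_{k+1}(A).$$
2. *If $A$ is positive semidefinite, the Nyström approximation with its core truncated to rank $k$ satisfies*
$$\big\|A-A\Omega\,\big((\Omega^TA\Omega)_k\big)^\dagger\,\Omega^TA\big\|\le\kappa^2\lambda_{k+1}(A).$$

*Proof.* For part 1, apply Theorem 4.1 to $(AA^T)^qA$. Then use $\|\Pi A\|^{2q+1}\le\|\Pi(AA^T)^qA\|$, which holds for every orthogonal projector $\Pi$ [3, Proposition 8.6].

For part 2, the error vanishes if $\mathrm{rank}\,A<k$. Otherwise the residual equals $A^{1/2}(I-WW^T)A^{1/2}$, where $W$ holds $k$ leading left singular vectors of $A^{1/2}\Omega$. Apply Theorem 4.1 to $A^{1/2}$. ∎

These are the factors obtained without truncation in [4] and [18], respectively.

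## 5. The Frobenius Norm

The image experiments in [1] measure error in the Frobenius norm. In this norm, additional products with $A^T$ improve the worst case.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $k\le r\le l$ and $l\ge k+2$, and put*
$$\varepsilon=\frac k{l-k}+\frac k{\sqrt{lr}}.$$

1. *For every $A$, Algorithm 1 satisfies $\|LU-PAQ\|_F^2\le(1+C\varepsilon)\tau$ with probability at least $0.9$.*
2. *Suppose $n\ge Cl$. For every $(l,r)$-algorithm whose output $\hat A$ has rank at most $k$, there is an $A$ with $\tau>0$ such that $\|A-\hat A\|_F^2\ge(1+c\varepsilon)\tau$ with probability at least $0.9$.*

In this range of parameters, a small relative excess $\epsilon$ is thus achievable exactly when $lr$ is at least of order $k^2/\epsilon^2$.

### 5.1 The upper bound

If $\tau=0$, the error vanishes almost surely, so assume $\tau>0$. Let $\Sigma=AA^T$, and let $W_j$ hold $j$ leading left singular vectors of $Y$. With parameter $j$ in place of $r$, the squared error is $\tau+e_j$, where
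$$e_j=\sum_{i\le k}\big(\lambda_i(\Sigma)-\lambda_i(W_j^T\Sigma W_j)\big).$$
By interlacing, $e_j$ is nonincreasing in $j$. We distinguish two cases, using an absolute constant $C_0\ge1$ fixed below.

**Case $l\le C_0k$.** Put $A'=A-A_k$, $\Omega_1=V_1^T\Omega$ and $\Pi=I-W_kW_k^T$. Let $X$ be an orthonormal basis of $\ker\Omega_1$. The matrix $Y(I-XX^T)$ has rank at most $k$, so
$$\|\Pi Y\|_F\le\|YX\|_F=\|A'\Omega X\|_F.$$
The identity $A_k=(Y-A'\Omega)\Omega_1^\dagger V_1^T$ now gives
$$\|\Pi A\|_F\le\sqrt\tau+\|A'\Omega\Omega_1^\dagger\|_F+\kappa\,\|A'\Omega X\|_F.$$

Let $V_2$ complete $V_1$ to an orthogonal matrix. Given $\Omega_1$, the law of $V_2^T\Omega$ is invariant under left rotations. So every matrix $B$ determined by $\Omega_1$ satisfies
$$\mathbb E\big[\|A'\Omega B\|_F^2\,\big|\,\Omega_1\big]=\frac{\tau}{n-k}\big(\|B\|_F^2-\|\Omega_1B\|_F^2\big).$$
Taking $B=\Omega_1^\dagger$ and $B=X$, and using (3.2), we obtain
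$$\mathbb E\|\Pi A\|_F\le\sqrt\tau\Big(1+\sqrt{\tfrac k{p-1}}+6\sqrt{\tfrac lp}\Big)\le9\sqrt{\tau l/p}.$$
Since $l/p\le C_0\varepsilon$ and $e_r\le e_k\le\|\Pi A\|_F^2$, Markov's inequality finishes this case.

**Case $l>C_0k$.** Set
$$j=\min(r,\lfloor l/C_0\rfloor)\ge k,\qquad\gamma=\tau/j,\qquad M=\Sigma+\gamma I,\qquad\hat M=\tfrac nlYY^T+\gamma I.$$
The matrix $B=M^{-1/2}A$ satisfies $\|B\|\le1$ and $\|B\|_F^2\le k+\tau/\gamma\le2j$. Also $\mathbb E[GG^T\mid\Omega]=n\Omega\Omega^T$. By Jensen's inequality, Lemma 3.1(3) and Markov's inequality, with probability at least $0.9$,
$$(1-\eta)M\preceq\hat M\preceq(1+\eta)M,\qquad\eta=C_1\sqrt{j/l},\tag{5.1}$$
where $C_1\ge1$ is absolute. Fix $C_0=4C_1^2$, so that $\eta\le1/2$. We show that (5.1) implies
$$e_j\le27\,\eta k\tau/j.\tag{5.2}$$
This suffices, because $e_r\le e_j$ and $j\ge r/(2C_0)$.

Suppose first that $j<2k$. Let $\Pi_0$ and $\Pi_1$ project onto the $k$ leading eigenvectors of $M$ and $\hat M$, respectively. Let $\Pi_2$ project onto the sum of their ranges. Both $\Pi_2-\Pi_0$ and $\Pi_2-\Pi_1$ are projectors of rank at most $k$. Since $\mathrm{tr}\,\hat M(\Pi_0-\Pi_1)\le0$,
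$$\begin{aligned}
e_k&=\mathrm{tr}\,M(\Pi_0-\Pi_1)\le\mathrm{tr}\,(M-\hat M)(\Pi_0-\Pi_1)\\
&\le\eta\,\mathrm{tr}\,M(\Pi_2-\Pi_1)+\eta\,\mathrm{tr}\,M(\Pi_2-\Pi_0)\le\eta\,(e_k+2\tau+2k\gamma).
\end{aligned}$$
As $k\gamma\le\tau$, we get $e_j\le e_k\le8\eta\tau$, which implies (5.2).

Now suppose $j\ge2k$. Then $\lambda_{j+1}(\Sigma)\le\tau/(j+1-k)\le2\gamma$, and therefore
$$b:=\lambda_{j+1}(\hat M)/(1-\eta)\le9\gamma.$$
Fix $i\le k$ and put $a=\lambda_i(W_j^TMW_j)$. By (5.1), $a\ge\lambda_i(\hat M)/(1+\eta)\ge(1-2\eta)b$.

Consider $x=x_1+x_2$, where $x_2\perp\mathrm{range}(W_j)$, and where $x_1\in\mathrm{range}(W_j)$ is orthogonal to $i-1$ leading eigenvectors of the compression of $M$ to that range. Such vectors form a subspace of codimension $i-1$. We have $x_1^TMx_1\le a\|x_1\|^2$ and $x_2^TMx_2\le b\|x_2\|^2$. Since $x_1^T\hat Mx_2=0$, (5.1) also gives
$$2|x_1^TMx_2|\le2\eta\sqrt{ab}\,\|x_1\|\|x_2\|\le\eta b\|x_1\|^2+\eta a\|x_2\|^2.$$
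Using $(1-\eta)a\ge(1-3\eta)b$, we conclude that
$$x^TMx\le(a+\eta b)\|x_1\|^2+(b+\eta a)\|x_2\|^2\le(a+3\eta b)\|x\|^2.$$
The Courant–Fischer theorem gives $\lambda_i(M)-a\le27\eta\gamma$. Summing over $i\le k$ proves (5.2). ∎

### 5.2 The lower bound

We use one input distribution for each term of $\varepsilon$. In both lemmas, the parameters and the algorithm are as in Theorem 5.1(2), and $C$ is sufficiently large.

**Lemma 5.2.** *For large $\theta$, the input (4.8) gives $\|A-\hat A\|_F^2\ge k\tau/(1200p)$ with probability at least $0.95$.*

*Proof.* Apply Lemma 4.5(3) with $\mathcal Z=\mathrm{range}(\hat A)$ and $d=k$. Then $\|A-\hat A\|_F\ge\|F_0K\|_F$. The nonnegative quantity $\|K\|_F^2-\|F_0K\|_F^2$ has conditional mean $\frac{r+k}{m-l}\|K\|_F^2$. Hence $\|F_0K\|_F^2\ge\|K\|_F^2/2$ with probability at least $0.99$.

By Lemmas 4.5(2) and 3.3, as $\theta\to\infty$ the law of $\|K\|_F^2$ increases to that of $n-l+\|T\|_F^2$. We have $\|T\|_F\ge\sigma_k(R)\|H^\dagger\|_F$. By Lemma 3.1(1), $\sigma_k(R)^2\ge n/4$ with probability at least $0.99$. By Markov's inequality, with probability at least $0.99$,
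$$\|H^\dagger\|_F^2=\sum_id_i^{-2}\ge\frac{k^2}{\sum_id_i^2}\ge\frac k{100(p+1)}.$$
For large $\theta$, therefore, $\|K\|_F^2\ge nk/(600p)$ with probability at least $0.97$. Finally, $\tau\le n$. ∎

**Lemma 5.3.** *There is a random input with $\tau>0$ for which $\|A-\hat A\|_F^2\ge(1+ck/\sqrt{lr})\,\tau$ with probability at least $0.98$.*

*Proof.* Let $a$ be a large absolute integer, chosen before $C$. Put $N=ar$ and $\delta=\frac12\sqrt{r/l}$. Let $X$ be $N\times k$ Haar, let $\Gamma$ be an independent $N\times n$ Gaussian matrix, and set
$$A=(I+\delta XX^T)^{1/2}\,\Gamma.$$
We pad $A$ with $m-N$ zero rows, which play no role.

*Reduction.* By Lemma 3.5, applied to $\Gamma$ with $\xi=(\text{seed},X)$, we may assume that the first stage reveals the first $l$ columns $A_{(1)}$ of $A=[A_{(1)}\ \ A_{(2)}]$. The second stage then amounts to $r$ products with $A_{(2)}^T$.

Let $Z$ be an $n\times k$ matrix with orthonormal columns, determined by the output, whose range contains the row space of $\hat A$. Let $Z_2$ consist of its last $n-l$ rows. We have $\|A-\hat A\|_F\ge\|A(I-ZZ^T)\|_F$ and $\|A_k\|_F\ge\|X^TA\|_F$. Thus
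$$\|A-\hat A\|_F^2-\tau\ge\|X^TA\|_F^2-\|AZ\|_F^2.\tag{5.3}$$
We first show that the event
$$\mathcal B=\big\{\|X^TA_{(2)}Z_2\|_F>\sqrt{kn}/4\ \text{ and }\ \|A_{(2)}\|\le2\sqrt n\big\}$$
is unlikely.

*Removing the first stage.* Let $\mathbb P_0$ be the law in which $A_{(1)}$ is replaced by a Gaussian matrix independent of the seed, $X$ and $A_{(2)}$. Given $X$, the two laws differ in $kl$ independent coordinates, whose variance is $1+\delta$ under $\mathbb P$ and $1$ under $\mathbb P_0$. Hence
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=(1-\delta^2)^{-kl/2}\le e^{kr/4}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal B)\le e^{kr/8}\,\mathbb P_0(\mathcal B)^{1/2}.\tag{5.4}$$

*The second stage under $\mathbb P_0$.* Apply Lemma 3.5 to $[X\ \ A_{(2)}]^T$ with $\xi=(\text{seed},A_{(1)})$. The resulting rotation preserves $X^TA_{(2)}$ and $\|A_{(2)}\|$. We may therefore assume that $Z_2$ is a function of $\xi$ and the first $r$ rows $A'$ of $A_{(2)}$.

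Let $X'$ consist of the first $r$ rows of $X$. Given $X$, Gaussian regression in each column yields
$$X^TA_{(2)}=(1+\delta)X'^T(I+\delta X'X'^T)^{-1}A'+\Xi.$$
Here $\Xi$ is conditionally independent of $(\xi,A')$. Its columns are independent centered Gaussian vectors with covariance at most $\frac32I_k$. On $\mathcal B$ we thus have
$$\sqrt{kn}/4<3\sqrt n\,\|X'\|_F+\|\Xi Z_2\|_F.$$
So either $\|X'\|_F>\sqrt k/24$ or $\|\Xi Z_2\|_F>\sqrt{kn}/8$.

The mean of $\|X'\|_F$ is at most $\sqrt{k/a}\le\sqrt k/48$. Conditionally on $(X,\xi,A')$, the variable $\|\Xi Z_2\|_F$ is a $\sqrt{3/2}$-Lipschitz function of a Gaussian matrix, with mean at most $\sqrt{3/2}\,k\le\sqrt{kn}/16$. Lemma 3.1(4) and $n\ge N$ give $\mathbb P_0(\mathcal B)\le2e^{-c'kN}$, where $c'$ does not depend on $a$. For large $a$, (5.4) gives $\mathbb P(\mathcal B)\le0.01$.

*The error.* Put $\eta=\delta/20$, so that $\eta\sqrt n\ge\sqrt{Cr}/40$. By Lemma 3.1(1), for large $C$ the following hold together with probability at least $0.99$:

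- all $N$ singular values of $\Gamma$ lie in $[(1-\eta)\sqrt n,(1+\eta)\sqrt n]$, and hence $\|A\|\le2\sqrt n$;
- $\|A_{(1)}\|\le\sqrt n/4$.

If in addition $\mathcal B$ fails, then $\|X^T\Gamma Z\|_F\le\|X^TAZ\|_F\le\sqrt{kn}/2$. Consequently
$$\|AZ\|_F^2=\|\Gamma Z\|_F^2+\delta\|X^T\Gamma Z\|_F^2\le kn\big((1+\eta)^2+\delta/4\big),$$
while $\|X^TA\|_F^2\ge(1+\delta)(1-\eta)^2kn$. The right side of (5.3) is therefore at least $kn(3\delta/4-5\eta)=kn\delta/2$. Since $0<\tau\le\|A\|_F^2\le4Nn$, the relative excess is at least
$$\frac{k\delta}{8N}=\frac{k}{16a\sqrt{lr}}.\qquad∎$$

*Proof of Theorem 5.1(2).* If $k/p\ge2400$, then $\varepsilon\le2k/p$, and Lemma 5.2 gives relative excess at least $k/(2400p)$. Otherwise $l\le2401p$, so $\varepsilon\le2402k/\sqrt{lr}$, and Lemma 5.3 applies. In either case, averaging over the input yields a fixed matrix $A$ on which the bound holds with probability at least $0.9$ over the seed. ∎

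## Conclusion

With the products used by the randomized LU of [1], the spectral error factor can be reduced to $\kappa$. No $(l,r)$-algorithm lowers its worst-case expectation by more than a fraction $(r+1)/(m-l)$, and for range finding $\mathbb E\kappa$ is exactly minimax. In the Frobenius norm, under the assumptions of Theorem 5.1 and for $l\ge2k$, shortening the second pass from $l$ to $r$ products multiplies the optimal excess by a factor of order $\sqrt{l/r}$.

The upper bounds concern Algorithm 1, not the pivot-based truncation in [1]. The lower bounds require all products with $A$ to come first, so they do not cover power iterations. All results assume exact arithmetic.
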